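# Minimax accuracy of Lagrange multipliers in primal–dual gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal–dual methods with a model build a dual solution from the multipliers of their auxiliary problems, and they are analysed through the duality gap. We ask how close a deterministic method can come to the true multiplier after $N$ gradient evaluations, when the objective is convex and $L$-smooth and the constraints are completely known. The answer depends on the curvature of the constraints. For sufficiently many linear constraints we find the minimax error exactly, for every $N$ and every strong convexity parameter. Without strong convexity it is asymptotically $LR/N$, where $R$ is the initial distance to a solution. It is attained by the midpoint between the last multiplier and the averaged one. For a ball constraint the minimax error is $(1+o(1))L\ln^2N/(2N^2)$. This logarithm is unavoidable, although it disappears for quadratic objectives. The averaged multiplier of the fast gradient method can have an error of order $1/N$ on the same ball.

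**Keywords:** primal–dual method, Lagrange multipliers, model of a function, lower complexity bounds.

## Introduction

In many applications the multipliers are the quantities of interest, for example the tolls on saturated roads. Tyurin [1] showed that the multipliers of the auxiliary problems of the fast gradient method with a model can be averaged to give an $O(1/N^2)$ duality gap for smooth problems. We ask how accurately the multiplier *itself* can be computed, and whether averaging is the right way to compute it.

Exact minimax errors are known for the objective value [2, 3] and for the distance to the primal solution [4, 5, 6]. The lower bounds for linearly constrained problems in [7] charge for access to the constraints, which is free here, as in [1]. The closest work is the Prox-ITEM method of Upadhyaya, Berg Thomsen, Dieuleveut and Taylor [6]. It is studied there as a primal method, but its Lyapunov function also bounds the error of the last multiplier. We improve that bound by a factor $\sqrt2$, with a different output, and prove that no method does better (Theorems 1 and 2). We then find the sharp asymptotics for a ball, where the rate is different (Theorem 3). We know of no earlier lower bounds for the multiplier error in this oracle model.

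## Primal–dual method

Consider the problem
$$f(x)\to\min_{x\in Q},\qquad Q=\{x\in\mathbb R^n: F(x)\le0\},\qquad F=[f_1,\dots,f_m]^T. \tag{1}$$
The functions $f_i$ are convex and differentiable, and they are either affine or satisfy Slater's condition. Norms are Euclidean. We write $f\in\mathcal F_{\mu,L}$ if $f$ is $\mu$-strongly convex on $\mathbb R^n$ and has an $L$-Lipschitz gradient. For the objective we assume this with $0\le\mu<L$. Then $\langle\nabla f(y),x-y\rangle+\frac\mu2\|x-y\|^2$ is a $(0,L)$-model of $f$ in the sense of [1].

**Definition 1.** For a differentiable convex $\phi$, the operator $(u,z)=\operatorname{argdual}(\phi,F)$ of [1] returns a minimizer $u$ of $\phi$ on $Q$ and a Lagrange multiplier $z$. We call $s=\sum_i z_i\nabla f_i(u)=-\nabla\phi(u)$ the *reaction* of the constraints.

The optimality condition gives
$$\langle s,x-u\rangle\le0\qquad\forall x\in Q. \tag{2}$$
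We assume that (1) has a solution $x_*$, with multiplier $z_*$ and reaction $s_*=-\nabla f(x_*)$.

**Definition 2.** A *method* is a deterministic rule that evaluates $(f,\nabla f)$ at $N$ adaptively chosen points of $\mathbb R^n$ and returns a vector $\hat z$. It knows $F$, the starting point $x_0$ and the parameters of the problem class, and its other computations are unrestricted. The *minimax error* of a class is the infimum over methods of the supremum of $\|\hat z-z_*\|$ over the class.

We study two classes. In both, the multiplier is unique.

- **Linear constraints**, with minimax error $E_N^{\rm lin}$. Here $F(x)=Bx-d$ with $BB^T=I$, $f\in\mathcal F_{\mu,L}$, and $\|x_0-x_*\|\le R$ for some solution $x_*$.
- **A ball**, with minimax error $E_N^{\rm ball}$. Here $F(x)=\frac12(\|x\|^2-R^2)$, $f\in\mathcal F_{0,L}$ and $x_0=0$.

Let $q=\mu/L$, $a_0=0$ and $b_0=1$. For $k\ge1$ define $a_k>0$ and $b_k$ by
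$$(1-q)a_k^2=a_{k-1}^2+2a_kb_{k-1},\qquad b_k=b_{k-1}+qa_k. \tag{3}$$
Put $A_k=a_k^2$ and $\alpha_k=A_k-A_{k-1}$. The sequence $A_k$ is the one used in [5, 6].

Algorithm 1 combines the iteration of [6] with the operator argdual. Only its dual output is new.

> **Algorithm 1. Primal–dual method with the midpoint multiplier.**
>
> **Input:** $x_0$, $L$, $\mu$. Set $u_0:=x_0$. For $k=1,\dots,N$:
> $$y_k:=\frac{2a_kb_{k-1}u_{k-1}+A_{k-1}x_{k-1}}{(1-q)A_k},$$
> $$\phi_k(x):=\langle\nabla f(y_k),x-y_k\rangle+\frac\mu2\|x-y_k\|^2+\frac{Lb_{k-1}}{2a_k}\|x-u_{k-1}\|^2,$$
> $$(u_k,z_k):=\operatorname{argdual}(\phi_k,F),\qquad s_k:=-\nabla\phi_k(u_k),$$
> $$x_k:=y_k-\frac{\nabla f(y_k)+s_k}{L}.$$
> **Output:** $u_N$ and
> $$\hat z_N=\frac12z_N+\frac1{2A_N}\sum_{k=1}^N\alpha_kz_k,\qquad \hat s_N=\frac12s_N+\frac1{2A_N}\sum_{k=1}^N\alpha_ks_k.$$

**Lemma 1.** *For $k\ge1$,*
$$\alpha_k=a_k(b_k+b_{k-1})=2a_kb_k-qA_k,\qquad b_k^2=1+qA_k,\qquad a_k=b_k+\sqrt{1+a_{k-1}^2}. \tag{4}$$
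*If $q=0$, then $N+1\le a_N\le N+O(\ln (N+1))$. If $q=t^2$ with $t>0$, then $a_N\ge\sinh(Nt)/t$.*

*Proof.* The formulas for $\alpha_k$ restate (3). Multiplying the first by $q$ gives $q\alpha_k=b_k^2-b_{k-1}^2$, so $b_k^2=1+qA_k$. It follows that $(a_k-b_k)^2=1+A_{k-1}$. Also $a_k-b_k=b_{k-1}+A_{k-1}/a_k>0$. This proves (4).

For $q=0$ we have $a_1=2$ and $1\le a_k-a_{k-1}\le1+1/(2a_{k-1})$ for $k\ge2$, which gives the first estimate. For $q=t^2$,
$$(1-t)(b_k+ta_k)=b_{k-1}+t(a_k-b_k)\ge b_{k-1}+ta_{k-1}.$$
Hence $b_N+ta_N\ge e^{Nt}$ and $b_N-ta_N=(b_N+ta_N)^{-1}\le e^{-Nt}$. Subtracting completes the proof. ∎

For $\mu>0$, the next theorem can be obtained by summing the Lyapunov identity of [6, Lemma 3.5] and retaining a term that is discarded there. We give a direct version of that argument, which also covers $\mu=0$.

**Theorem 1.** *The output of Algorithm 1 satisfies*
$$(1+qA_N)\|u_N-x_*\|^2+\frac{A_N}{L^2}\|\hat s_N-s_*\|^2\le\|x_0-x_*\|^2.$$
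*In particular, if $F(x)=Bx-d$, then $\|B^T(\hat z_N-z_*)\|\le L\|x_0-x_*\|/a_N$.*

*Proof.* By scaling and translation, assume $L=1$ and $x_*=0$. The function
$$\tilde f(x)=f(x)-f(0)+\langle s_*,x\rangle-\tfrac q2\|x\|^2$$
belongs to $\mathcal F_{0,1-q}$, and its value and gradient vanish at $0$. Put $p_k=\nabla\tilde f(y_k)$ and $\sigma_k=s_k-s_*$. The iteration becomes
$$b_ku_k=b_{k-1}u_{k-1}-a_k(p_k+\sigma_k),\qquad x_k+\sigma_k=(1-q)y_k-p_k. \tag{5}$$

Let $\Delta_k=(1-q)\tilde f(y_k)-\frac12\|p_k\|^2$. We use the inequality [8, Theorem 2.1.5]
$$\tilde f(x)\ge\tilde f(y)+\langle\nabla\tilde f(y),x-y\rangle+\frac{\|\nabla\tilde f(x)-\nabla\tilde f(y)\|^2}{2(1-q)}.$$
For the pairs $(x,y)=(y_k,0)$, $(0,y_k)$ and $(y_{k-1},y_k)$ it gives
$$\Delta_k\ge0,\qquad \Delta_k\le\langle p_k,x_k+\sigma_k\rangle,\qquad \Delta_k-\Delta_{k-1}\le\langle p_k,x_k+\sigma_k-x_{k-1}-\sigma_{k-1}\rangle .$$
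Add the last two inequalities with weights $\alpha_k$ and $A_{k-1}$. Here and below, terms multiplied by $A_0=0$ are omitted. By (5) and the definition of $y_k$,
$$A_k\Delta_k-A_{k-1}\Delta_{k-1}\le\langle p_k,\,2a_kb_{k-1}u_{k-1}-A_kp_k-A_{k-1}\sigma_{k-1}\rangle .$$
Also, by (5),
$$b_k^2\|u_k\|^2-b_{k-1}^2\|u_{k-1}\|^2=-2a_kb_{k-1}\langle u_{k-1},p_k+\sigma_k\rangle+A_k\|p_k+\sigma_k\|^2 .$$
Thus $\Phi_k=A_k\Delta_k+b_k^2\|u_k\|^2$ satisfies
$$\begin{aligned}\Phi_k-\Phi_{k-1}&\le-2a_kb_{k-1}\langle u_{k-1},\sigma_k\rangle+2A_k\langle p_k,\sigma_k\rangle+A_k\|\sigma_k\|^2-A_{k-1}\langle p_k,\sigma_{k-1}\rangle\\&\overset{(5)}{=}-2a_kb_k\langle u_k,\sigma_k\rangle-A_k\|\sigma_k\|^2-A_{k-1}\langle p_k,\sigma_{k-1}\rangle .\end{aligned}$$
Substitute $-p_k=\sigma_k+qu_{k-1}+\frac{b_k}{a_k}(u_k-u_{k-1})$ and $2a_kb_k=\alpha_k+qA_k$. For $\Psi_k=\Phi_k+qA_k\langle\sigma_k,u_k\rangle$ we obtain
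$$\Psi_k-\Psi_{k-1}\le-A_k\|\sigma_k\|^2+A_{k-1}\langle\sigma_k,\sigma_{k-1}\rangle-\alpha_k\langle\sigma_k,u_k\rangle+\frac{A_{k-1}b_k}{a_k}\langle\sigma_{k-1},u_k-u_{k-1}\rangle .$$

Let $h_k=-\langle s_*,u_k\rangle$. By (2), $h_k\ge0$ and $\langle\sigma_k,u_k\rangle\ge h_k$ for $k\ge1$. For $k\ge2$, (2) also gives
$$\langle\sigma_{k-1},u_k-u_{k-1}\rangle\le h_k-h_{k-1}\le h_k.$$
Since $A_{k-1}b_k/a_k\le a_kb_k\le\alpha_k$, the last two terms in the bound for $\Psi_k-\Psi_{k-1}$ have a nonpositive sum. Using $2\langle\sigma_k,\sigma_{k-1}\rangle\le\|\sigma_k\|^2+\|\sigma_{k-1}\|^2$ and summing over $k$, we get
$$\frac{A_N}2\|\sigma_N\|^2+\frac12\sum_{k=1}^N\alpha_k\|\sigma_k\|^2\le\Psi_0-\Psi_N\le\|x_0\|^2-b_N^2\|u_N\|^2 .$$
The weights on the left sum to $A_N$. By convexity, the left side is at least $A_N\|\hat s_N-s_*\|^2$. For affine constraints, $\hat s_N-s_*=B^T(\hat z_N-z_*)$. ∎

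## Lower bound for linear constraints

We construct two objectives that give a method the same answers but have different multipliers. Both are Moreau envelopes of maxima of affine functions; smoothing of such maxima is a known source of lower bounds [9]. The chain of affine functions below is adapted from Drori and Taylor, and (6) is the equality case of the condition in [4, Theorem 4]. The difference between our two objectives will be hidden at the end of this chain.

For a finite convex function $P$, put
$$M_P(y)=\min_x\{P(x)+\tfrac12\|x-y\|^2\},$$
and let $\operatorname{prox}_P(y)$ be the minimizer. We use three standard facts.

- **(M1)** $M_P\in\mathcal F_{0,1}$ and $\nabla M_P(y)=y-\operatorname{prox}_P(y)\in\partial P(\operatorname{prox}_P(y))$.
- **(M2)** If $v\in\partial P(x)$, then $\nabla M_P(x+v)=v$.
- **(M3)** If $P'\ge P$ with equality at $\operatorname{prox}_P(y)$, then $M_{P'}$ and $M_P$ have the same value and gradient at $y$.

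Fix $q\in[0,1)$ and $\tau_1,\dots,\tau_N\in(q,1)$. Take positive numbers $r_k$ and $e_k$ such that
$$e_k=\tau_kr_k^2,\qquad e_{k+1}=(\tau_k-q)(1-\tau_k)r_k^2\qquad(1\le k\le N). \tag{6}$$
These relations determine all the numbers from $r_1$, which we use for scaling. Given orthonormal vectors $v_1,\dots,v_N$, put $r=\sum_kr_kv_k$ and
$$\ell_k(x)=q\sum_{i<k}r_i\langle v_i,r-x\rangle+\tau_kr_k\langle v_k,r-x\rangle\quad(k\le N),$$
$$\ell_{N+1}(x)=q\langle r,r-x\rangle+e_{N+1}.$$
Then $\ell_k(r)=0$ for $k\le N$, and $\ell_{N+1}(r)=e_{N+1}$. If $j=N$, or if $j<N$ and $\langle v_{j+1},x\rangle=0$, then (6) gives
$$\ell_{j+1}(x)-\ell_j(x)=(\tau_j-q)r_j\big(\langle v_j,x\rangle-\tau_jr_j\big). \tag{7}$$
For a constant $\gamma\in[-\infty,\infty)$, let $P_k=\max\{\gamma,\ell_1,\dots,\ell_k\}$.

**Lemma 2.** *Let $\omega$ be a finite convex function of an additional variable $w$, which may be absent. Consider a method that makes $N$ queries $(y_k,w_k)$, where $y_k$ lies in a space of dimension at least $2N$. There are orthonormal $v_1,\dots,v_N$ and a single sequence of queries and answers with the following property. This sequence is the run of the method on $M_P$ for every finite convex $P$ such that*
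$$P(x,w)\ge P_N(x)+\omega(w),\qquad P(x,w_k^+)\le P_{N+1}(x)+\omega(w_k^+) \tag{8}$$
*for all $x$, $w$ and $k$. Here $w_k^+=\operatorname{prox}_\omega(w_k)$.*

*Proof.* After the $k$-th query, choose a unit vector $v_k$ orthogonal to $y_1,\dots,y_k$ and $v_1,\dots,v_{k-1}$. Answer with the value and gradient of the envelope of $P_k(x)+\omega(w)$, which depends only on $v_1,\dots,v_k$. At the end, $\langle v_j,y_k\rangle=0$ whenever $j\ge k$.

Let $x^+=\operatorname{prox}_{P_k}(y_k)$. By (M1), $y_k-x^+$ is a convex combination of $0,\nabla\ell_1,\dots,\nabla\ell_k$. Therefore $\langle v_k,x^+\rangle\le\tau_kr_k$, and $\langle v_j,x^+\rangle=0$ for $j>k$. By (7),
$$\ell_k(x^+)\ge\ell_{k+1}(x^+)\ge\dots\ge\ell_{N+1}(x^+).$$
So $P_{N+1}(x^+)=P_k(x^+)$. By (8), $P\ge P_k+\omega$, with equality at the proximal point $(x^+,w_k^+)$. By (M3), the $k$-th answer is correct for $M_P$. ∎

**Theorem 2.** *Let $0\le\mu<L$ and $n\ge2N+m$. If $m\ge N+1$, then*
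$$E_N^{\rm lin}=\frac{LR}{a_N}.$$
*For every $m\ge1$, we have $LR/(\sqrt2\,a_N)\le E_N^{\rm lin}\le LR/a_N$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, let $L=1$ and $x_0=0$. Write the variable as $(x,w)\in\mathbb R^{n-m}\times\mathbb R^m$, and take the constraints $w\le0$.

Choose $\gamma=-\infty$ and $\tau_k=b_k/a_k$. Then $\tau_k<1$ and $\tau_k-q=b_{k-1}/a_k>0$. By (4),
$$1+A_{k-1}\tau_k=1+b_k(a_k-b_k-b_{k-1})=b_{k-1}(a_k-b_k)=A_k(\tau_k-q)(1-\tau_k).$$
Multiplying by $r_k^2$ gives $r_k^2=A_ke_{k+1}-A_{k-1}e_k$. Hence $\|r\|^2=A_Ne_{N+1}$. Scale the chain so that $(1-q)\|r\|=R$. Then
$$(1-q)\sqrt{e_{N+1}}=R/a_N. \tag{9}$$

Our objectives will have the form
$$f^\pm(x,w)=(1-q)M_{P^\pm}(x,w)+\tfrac q2(\|x\|^2+\|w\|^2)-\sigma\sum_iw^{(i)},$$
$$P^\pm(x,w)=\max\{P_N(x)+\omega(w),\ \ell_{N+1}(x)\pm\sigma\langle v,w\rangle\},$$
where $v\in\mathbb R^m$ is a unit vector and $w^{(i)}$ are the coordinates of $w$. They belong to $\mathcal F_{q,1}$. The constant $\sigma$ is fixed in advance, so a query to $f^\pm$ is equivalent to a query to $M_{P^\pm}$. We make one of two choices.

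1. If $m\ge N+1$, take $\sigma^2=e_{N+1}$ and $\omega=0$. Apply Lemma 2, and afterwards choose $v$ orthogonal to $w_1,\dots,w_N$.
2. For arbitrary $m$, fix $v$, take $\sigma^2=e_{N+1}/2$ and $\omega(w)=\sigma|\langle v,w\rangle|$, and apply Lemma 2.

In both cases $\pm\sigma\langle v,w_k^+\rangle\le\omega(w_k^+)$, so (8) holds. The method therefore returns the same $\hat z$ for $f^+$ and $f^-$.

At $(r,\mp\sigma v)$, the two entries in the maximum defining $P^\pm$ are equal: both are $0$ in the first case and $\sigma^2$ in the second. Hence $(-qr,\pm\sigma v)$ is a subgradient of $P^\pm$ there. By (M2), it is the gradient of $M_{P^\pm}$ at $((1-q)r,0)$. Consequently,
$$\nabla f^\pm\big((1-q)r,0\big)=(0,-z^\pm),\qquad z^\pm=\sigma\mathbf 1\mp(1-q)\sigma v\ge0 .$$
So $((1-q)r,0)$ solves both problems. It lies at distance $R$ from $x_0$, and the two multipliers are $z^\pm$. For one of the problems the error is at least $\frac12\|z^+-z^-\|=(1-q)\sigma$. It remains to apply (9). ∎

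## Primal–dual method on a ball

For the ball, adding $\frac\mu2\|x\|^2$ to the objective does not move the solution if $z_*\ge\mu$. It only lowers the multiplier by $\mu$. Algorithm 2 combines this observation with Algorithm 1.

> **Algorithm 2. Multiplier of a ball constraint.**
>
> **Input:** $L$, $R$, $N\ge2$.
>
> 1. Set $t:=\ln N/N$, $q:=t^2$ and $\mu:=Lq/(1-q)$.
> 2. Run $N$ steps of Algorithm 1 from $x_0=0$ on $f+\frac\mu2\|\cdot\|^2\in\mathcal F_{\mu,L+\mu}$.
> 3. Set $\zeta:=\|\hat s_N\|/R$ and $\eta:=(L+\mu)/a_N$, where $a_N$ corresponds to this $q$.
>
> **Output:** $\hat z=\mu+\zeta$ if $\zeta>\eta$, and $\hat z=\mu/2+\eta$ otherwise.

**Theorem 3.** *Let $N\ge2$ and $n\ge2N$. Let $t_N\in(0,1)$ be the root of $t=(1-t)^N$. Then*
$$\frac L2\cdot\frac{t_N^2}{1-t_N^2}\ \le\ E_N^{\rm ball}\ \le\ \frac{L}{1-(\ln N/N)^2}\left(\frac{\ln^2N}{2N^2}+\frac{2\ln N}{N^2-1}\right).$$
*Algorithm 2 satisfies the upper bound in every dimension. In particular,*
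$$E_N^{\rm ball}=\frac{L\ln^2N}{2N^2}\left(1+O\Big(\frac{\ln\ln N}{\ln N}\Big)\right).$$

*Proof. Upper bound.* Let $z'$ be the multiplier of the regularized problem. If $z_*\ge\mu$, then $(x_*,z_*-\mu)$ satisfies the optimality conditions of that problem. Conversely, if $z'>0$, then $z'+\mu$ is a multiplier of the original problem. By uniqueness, $z'=(z_*-\mu)_+$.

The reaction in the regularized problem has norm $z'R$, and its solution lies within distance $R$ of $x_0$. Theorem 1 therefore gives
$$|\zeta-(z_*-\mu)_+|\le\eta.$$
If $\zeta>\eta$, then $z_*>\mu$ and $|\hat z-z_*|\le\eta$. Otherwise $z_*\in[0,\mu+2\eta]$, and $\hat z$ is the midpoint of this interval. In both cases, by Lemma 1,
$$|\hat z-z_*|\le\frac\mu2+\eta\le\frac L{1-t^2}\left(\frac{t^2}2+\frac t{\sinh(Nt)}\right).$$
Substituting $t=\ln N/N$ gives the stated bound.

*Lower bound.* Now take $t=t_N$ and
$$q=t^2,\qquad \tau_k=t,\qquad r_k=(1-t)^{k-1}r_1 .$$
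These numbers satisfy (6), with $e_{N+1}=(1-t)^{2N}e_1=qe_1$. Choose $r_1$ so that $\tilde x=(1-q)r$ has norm $R$. Set $\gamma=e_{N+1}$.

By Lemma 2 without the variable $w$, a given method returns the same output for
$$f^0=LM_{P_N}\qquad\text{and}\qquad f^1=LM_{P_{N+1}}.$$
Both functions belong to $\mathcal F_{0,L}$. We compute their multipliers.

By (7), $\ell_k(0)\le\ell_1(0)=e_1$. Hence, for $k\le N$,
$$\ell_k(\tilde x)=q\ell_k(0)+(1-q)\ell_k(r)\le qe_1=\gamma .$$
So $\tilde x$ minimizes $P_N$ on $\mathbb R^n$, and $\nabla f^0(\tilde x)=0$ by (M2). The multiplier for $f^0$ is $0$.

Next, $P_{N+1}(r)=\ell_{N+1}(r)=\gamma$, so $-qr\in\partial P_{N+1}(r)$. By (M2),
$$\nabla f^1(\tilde x)=-Lqr=-\frac{Lq}{1-q}\,\tilde x .$$
Since $\|\tilde x\|=R$, the multiplier for $f^1$ is $Lq/(1-q)$. On one of the two problems the method errs by at least half of this number.

*Asymptotics.* For $t=(\ln N-\ln\ln N)/N$ and large $N$,
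$$(1-t)^N=\frac{\ln N}N\Big(1+O\Big(\frac{\ln^2N}N\Big)\Big)\ge t.$$
The function $(1-t)^N-t$ is decreasing, so $t_N\ge(\ln N-\ln\ln N)/N$. The two bounds now give the last assertion. ∎

## Analysis of the results

For $\mu=0$ and in high dimension, the numbers of gradient evaluations that are necessary and sufficient for $\|\hat z-z_*\|\le\varepsilon$ are
$$(1+o(1))\frac{LR}\varepsilon\quad\text{for many linear constraints},\qquad (1+o(1))\sqrt{\frac L{8\varepsilon}}\,\ln\frac L\varepsilon\quad\text{for a ball}.$$
Having only one linear constraint saves at most a factor $\sqrt2$. Regularization also introduces a logarithm when one seeks a point with a small gradient [10], but there it can be removed [11]. By Theorem 3, it cannot be removed here.

The faster rate extends to other curved constraints. Suppose that a single constraint $F\in\mathcal F_{\kappa,K}$, with $\kappa>0$, satisfies Slater's condition. Let $D=\operatorname{diam}Q$ and $G=\max_Q\|\nabla F\|$. Run Algorithm 1 from a point of $Q$ on $f+\nu F\in\mathcal F_{\nu\kappa,L+\nu K}$. As in Theorem 3, the new multiplier is $(z_*-\nu)_+$, and the solution is unchanged when $z_*\ge\nu$. The reaction therefore changes by at most $\nu G$. For large $N$, choose $\nu$ so that $\nu\kappa/(L+\nu K)=(\ln N/N)^2$. Then
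$$\|\hat s_N-s_*\|\le\nu G+(L+\nu K)D/a_N=O(\ln^2N/N^2).$$

The averaged multiplier of [1] does not benefit from curvature in this way. Consider the fast method of [1] with the linear model and constant $L_k=L$. Let $\theta_0=0$ and $\theta_k^2-\theta_k=\theta_{k-1}^2$ with $\theta_k\ge1$, and put $\Theta_k=\theta_k^2$. Normalize the auxiliary problems so that the model has coefficient one. With $u_0=x_0$, the method reads
$$y_k=\frac{\theta_ku_{k-1}+\Theta_{k-1}x_{k-1}}{\Theta_k},\qquad (u_k,z_k)=\operatorname{argdual}\Big(\langle\nabla f(y_k),x\rangle+\frac{L\|x-u_{k-1}\|^2}{2\theta_k},F\Big),$$
$$x_k=\frac{\theta_ku_k+\Theta_{k-1}x_{k-1}}{\Theta_k},\qquad\bar z_N=\frac1{\Theta_N}\sum_{k=1}^N\theta_kz_k .$$

**Proposition 1.** *For every $N$ there is a one-dimensional problem in the ball class with $z_*=0$ and*
$$\bar z_N\ge\frac L{\sqrt{12}\,\theta_N}-\frac L{\theta_N^2}=(1+o(1))\frac L{\sqrt3\,N}.$$

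*Proof.* Let $L=R=1$, $p=1/(\sqrt{12}\,\theta_N)$ and $f'(x)=\max\{-p,x-1\}$. Then $x_*=1$ and $z_*=0$. We show by induction that $f'(y_k)=-p$ and $u_k=\min\{1,p\Theta_k\}$ for $k\le N$.

If this holds before step $k$, then
$$1-y_k\ge\frac1{\Theta_k}\sum_{j\le k}\theta_j(1-p\Theta_j)_+\ge\frac{\Theta_J}{2\Theta_k},$$
where $J\in\{1,\dots,k\}$ is the largest index with $p\Theta_J\le1/2$. If $J=k$, the right side is $1/2\ge p$. Otherwise $\Theta_J\ge\Theta_{J+1}/3>1/(6p)$, and the right side is at least $1/(12p\Theta_N)=p$. Thus $f'(y_k)=-p$, and the formula for $u_k$ follows.

The optimality conditions give $\theta_kz_k=\theta_kp+u_{k-1}-u_k$, because $u_k=1$ whenever $z_k>0$. Summing yields $\bar z_N=p-u_N/\Theta_N\ge p-1/\Theta_N$. Finally, $\theta_N\sim N/2$. ∎

In the classical primal theory, quadratic objectives already give the worst-case order of complexity. For the multiplier of a ball they do not. The proof below bounds $\|(H+zI)^{-1}c\|$ by polynomials, in the spirit of [12].

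**Proposition 2.** *Let $N\ge2$. On the subclass $f(x)=\frac12\langle Hx,x\rangle-\langle c,x\rangle$ with $0\preceq H\preceq LI$, the minimax error for the ball is at most $\pi^2L/(2N^2)$.*

*Proof.* Let $L=1$ and $\Lambda=N^2/\pi^2$. With $N$ queries the method obtains $c,Hc,\dots,H^{N-1}c$. We show that the multipliers of all quadratics consistent with these vectors lie in an interval of length $1/\Lambda$. The method then returns the midpoint of that interval.

Define a polynomial $K$ of degree $N-1$ by $K(\sin^2\varphi)=\sin^2(N\varphi)/(N^2\sin^2\varphi)$. It has $K(0)=1$. For $s=\sin^2\varphi$ and $N\varphi\notin\pi\mathbb Z$, the standard cosecant identity gives
$$\frac1{K(s)}=s\sum_{j=0}^{N-1}\frac1{\sin^2(\varphi+j\pi/N)}\ge1+\Lambda s .$$
Indeed, the term $j=0$ contributes $1$. Two of the angles are within $\pi/N$ of a multiple of $\pi$, and at least one of them has $j\ne0$. By continuity, $0\le K(s)\le1/(1+\Lambda s)$ on $[0,1]$.

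Suppose that two consistent quadratics, with matrices $H_1$ and $H_2$, have multipliers $z_2>z_1+1/\Lambda$. Their solutions satisfy $c=(H_i+z_iI)x_i$ and $\|x_1\|\le R=\|x_2\|$. Put
$$s=\frac{\lambda+z_1}{1+z_1},\qquad\rho(\lambda)=(1-s)K(s),\qquad S(\lambda)=\frac{1-\rho(\lambda)}{\lambda+z_1}.$$
Since $\rho(-z_1)=1$, the function $S$ is a polynomial of degree at most $N-1$. For $\lambda\in[0,1]$,
$$0\le\rho(\lambda)\le\frac1{(1+z_1)(1+\Lambda s)}\le\frac1{1+\Lambda(\lambda+z_1)}.$$
It follows that $S(\lambda)\ge1/(\lambda+z_1+1/\Lambda)$, by continuity also when $\lambda+z_1=0$. Therefore
$$0\le(\lambda+z_1)S(\lambda)\le1<(\lambda+z_2)S(\lambda)\qquad\text{on }[0,1].$$
Hence $\|S(H_1)c\|\le R<\|S(H_2)c\|$. But consistency implies $S(H_1)c=S(H_2)c$, a contradiction. ∎

## Conclusion

We have determined how accurately deterministic first-order methods can compute Lagrange multipliers in two basic cases. For $m>N$ linear constraints the minimax error is exactly $LR/a_N$, and the midpoint between the last and the averaged multiplier attains it. For a ball the error is asymptotically $L\ln^2N/(2N^2)$. The logarithm comes from non-quadratic objectives, and the averaged multiplier of the fast gradient method with constant $L_k$ can be worse by a factor of order $N/\ln^2N$. The results concern exact models in the Euclidean setting. For $m\le N$ linear constraints, the constant is determined only within a factor $\sqrt2$.
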